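\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}

\title{Which sparse sets of coefficients of a random polynomial can be fixed?\\ The limits of the exponent $3/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take a monic polynomial of even degree $n$, fix the coefficient of $x^{n-i}$ to be $c_i$ whenever $i\le n/2$ lies in a set $S$, and let the other coefficients be i.i.d.\ with zero mean, unit variance, and all moments finite. For finite $S$, King and Swaminathan proved under a ``niceness'' condition that there are no real zeros with probability $n^{-3/4+o(1)}$. We determine how far this formula extends when $S$ has density zero and $(c_i)$ is bounded. It holds for both $(c_i)$ and $(-c_i)$ if and only if both are nice and an explicit energy of the fixed part is $o(\log n)$. Without niceness, the probability is exponentially small. For Gaussian coefficients, the formula holds for all bounded values on $S$ if and only if $\sum_{i,j\in S\cap[1,n]}1/(i+j)=o(\log n)$. The squares just fail this test, and constant values on the squares produce every exponent in $(9/16,\infty)$.

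As an arithmetic application, take uniformly random signs and fix $c_p=(-1)^{(p-1)/2}$ at the odd primes. Then the formula holds for almost all even $n$ if and only if $L(s,\chi_{-4})$ satisfies the Riemann hypothesis.
\end{abstract}

\section{Introduction}

Let $(a_i)_{i\ge1}$ be i.i.d.\ real random variables with $\E a_1=0$, $\E a_1^2=1$, and $\E|a_1|^k<\infty$ for every $k$, and let $\mc V$ be the support of their law. Fix a set $S$ of positive integers of density zero and a bounded real sequence $c=(c_i)_{i\in S}$. We call the law, $S$, and $c$ the \emph{data}. These assumptions are in force throughout, and $n$ is always even. Put $S_n:=S\cap[1,n/2]$ and $F_n:=\{1,\dots,n\}\smallsetminus S_n$, and define
$$f_n(x):=x^n+\sum_{i\in S_n}c_ix^{n-i}+\sum_{i\in F_n}a_ix^{n-i},\qquad P_n(c):=\P\big(f_n(x)>0,\ \forall x\in\R\big).$$
Dembo, Poonen, Shao, and Zeitouni \cite{DPSZ} (henceforth, DPSZ) showed that a polynomial with all coefficients random has no real zeros with probability $n^{-b+o(1)}$, for a universal constant $b$ now known to be $3/4$ \cite{PS,FTZ}. King and Swaminathan \cite{KS} proved that
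\begin{equation}\label{eq-univ}
P_n(c)=n^{-3/4+o(1)}
\end{equation}
when $S$ is finite and the data satisfy a nondegeneracy condition that they call niceness. They also allow a slowly growing number of fixed coefficients, but only when these form a block of zeros next to the leading term.

Their work leaves two questions about the reach of \eqref{eq-univ}:
\begin{enumerate}
\item On which infinite sets $S$ can the coefficients be fixed arbitrarily, and what happens just beyond them?
\item For given fixed values, what exactly is needed for \eqref{eq-univ}? In particular, can niceness be weakened?
\end{enumerate}
Our first two theorems answer the first question. Niceness is extended to infinite $S$ in Definition~\ref{def-nice}. It is automatic when $\mc V$ is unbounded above, for instance for Gaussian coefficients.

\begin{theorem}\label{thm-sets}
Suppose that
\begin{equation}\label{eq-test}
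\sum_{i,j\in S\cap[1,N]}\frac1{i+j}=o(\log N)\qquad\text{as }N\to\infty.
\end{equation}
Then \eqref{eq-univ} holds for every bounded $c$ for which the data are nice. If \eqref{eq-test} fails, then for each $\lambda\ne0$, formula \eqref{eq-univ} fails for at least one of the constant sequences $c\equiv\lambda$ and $c\equiv-\lambda$.
\end{theorem}

Condition \eqref{eq-test} holds if $|S\cap[1,N]|=o(\sqrt N)$, and it fails if $|S\cap[1,N]|\gg\sqrt N$. Thus the cubes pass the test, and the squares lie on its boundary. For the squares we can identify the new exponent. Let $(Y_t)_{t\in\R}$ be the centered stationary Gaussian process with correlation $\operatorname{sech}(t/2)$, and set
$$\theta(\ell):=-\lim_{T\to\infty}\frac1T\log\P\big(Y_t\ge\ell,\ \forall t\in[0,T]\big).$$
The constant of DPSZ is $b=4\theta(0)$, so that $\theta(0)=3/16$.

\begin{theorem}\label{thm-squares}
Let $S=\{1,4,9,\dots\}$, let $c\equiv\lambda$, and suppose that the data are nice. Then
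$$P_n(c)=n^{-b(\lambda)+o(1)},\qquad\text{where}\quad b(\lambda):=\tfrac9{16}+\theta\big(-\lambda\sqrt{\pi/2}\big).$$
The function $b$ is a continuous, strictly decreasing bijection from $\R$ to $(9/16,\infty)$, with $b(0)=3/4$. The data are nice for every $\lambda$ if $\mc V$ is unbounded above, and for $\lambda=\pm1$ if the $a_i$ are uniform on $\{\pm1\}$.
\end{theorem}

In particular, prescribing fewer than $\sqrt n$ signs of a random $\pm1$ polynomial can move the exponent in either direction.

\subsection{A generalization of Theorem~\ref{thm-sets} that takes the fixed values into account}

Many more coefficients can be fixed if their values cancel. To measure this, put $M:=\lfloor\log_2n\rfloor-2$ and cover $[-1,1]$ by the sets
$$J_m:=\{x:1-2^{-m}\le|x|\le1-2^{-m-1}\}\quad(0\le m<M),\qquad J_M:=\{x:1-2^{-M}\le|x|\le1\}.$$
The random part of $f_n$ has typical size $2^{m/2}$ on $J_m$, so for a function $u$ we set $\|u\|_m:=2^{-m/2}\sup_{J_m}|u|$. For a polynomial $u$ of degree at most $n$, write $u^*(x):=x^nu(1/x)$ and define its \emph{energy} by
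$$\mc E(u):=\sum_{m=0}^M\big(\|u\|_m^2+\|u^*\|_m^2\big).$$
The fixed part of $f_n$ is $C_n^*$, where $C_n(x):=\sum_{i\in S_n}c_ix^i$. We write $\mc E_n:=\mc E(C_n)$.

\begin{definition}\label{def-nice}
A bounded real sequence $(v_i)_{i\ge0}$ is \emph{strongly positive} if $\sum_iv_ix^i>0$ on $(-1,1)$ and
$$\liminf_{N\to\infty}\frac1N\sum_{i<N}(\pm1)^iv_i>0\quad\text{for both signs}.$$
The data are \emph{nice} if there is a strongly positive sequence with $v_0=1$, with $v_i=c_i$ for $i\in S$, and with $v_i\in\mc V$ for all other $i$.
\end{definition}

For finite $S$ this is equivalent to the condition of \cite{KS}; see Remark~\ref{rmk-nice}. Our main result is the following.

\begin{theorem}\label{thm-main}
Let $S$ have density zero, and let $c$ be bounded.
\begin{enumerate}
\item[(a)] If the data are nice, then \eqref{eq-univ} holds along any sequence of $n$ on which $\mc E_n=o(\log n)$.
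\item[(b)] If the data are not nice, then $P_n(c)\le e^{-\kappa n}$ for some $\kappa>0$ and all large $n$.
\item[(c)] If $\mc E_n\ne o(\log n)$, then $P_n(c)P_n(-c)\le n^{-3/2-\kappa}$ for some $\kappa>0$ and infinitely many $n$. If moreover $S$ consists of odd numbers, then the same is true of $P_n(c)^2$.
\end{enumerate}
Thus \eqref{eq-univ} holds for both $c$ and $-c$ if and only if both give nice data and $\mc E_n=o(\log n)$. When $S$ consists of odd numbers, \eqref{eq-univ} holds for $c$ if and only if the data are nice and $\mc E_n=o(\log n)$.
\end{theorem}

Part (b) shows, already for finite $S$, that the niceness hypothesis of \cite{KS} cannot be weakened in \eqref{eq-univ}. Both signs appear in (c) because the fixed part may favor positivity on some scales and oppose it on others. Unlike \cite{KS}, we treat only the event of having no real zeros.

The proof has two main ingredients. For the lower bound, we first allow the polynomial to be slightly negative, and then repair it by resampling a few coefficients of even degree (Lemma~\ref{lem-repair}). For the converse, we prove a strict form of log-concavity for the probability that $Y$ stays above a moving barrier (Lemma~\ref{lem-strict}).

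\subsection{Application to coefficients fixed at the primes}

The next result concerns a family with about $n/(2\log n)$ fixed coefficients.

\begin{theorem}\label{thm-primes}
Let $\chi$ be a real, primitive, nonprincipal Dirichlet character. Let $S$ be the set of odd primes, and let $c_p=\chi(p)$. Suppose that $\P(a_1\ge1)>0$.
\begin{enumerate}
\item[(a)] If $L(s,\chi)$ satisfies the Riemann hypothesis, then \eqref{eq-univ} holds as $n\to\infty$ outside a set of density zero.
\item[(b)] Otherwise, there is a set of even integers of positive upper density on which $P_n(c)=O_A(n^{-A})$ for every $A$.
\end{enumerate}
\end{theorem}

The assumption on $a_1$ holds for every symmetric law. For this family, any lower bound $P_n(c)\ge n^{-A}$ valid for all large even $n$ would therefore imply the Riemann hypothesis for $L(s,\chi)$.

\subsection{Summary of related earlier work}

The closest results are those of \cite{KS} described above. The reduction to the process $Y$ by strong approximation, and the use of dyadic and periodic blocks of coefficients, come from DPSZ. They also showed that a common nonzero mean halves the exponent. Ghosal and Mukherjee \cite{GM} extended the theorem of DPSZ on the absence of real zeros to finite variance and to regularly varying weights, with all coefficients random and centered. Do, Nguyen, and O'Rourke \cite{DNO} compare the deterministic and random parts of a polynomial scale by scale, as we do. Their results concern the typical fluctuations of the number of real zeros, in regimes where one part dominates the other.

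Several of our ideas have precedents in the study of moving barriers. For Brownian motion, a square-root barrier changes the persistence exponent continuously \cite{Br}; Theorem~\ref{thm-squares} is an analogue. Aurzada and Dereich \cite{AD} remove a drift from a Gaussian persistence problem by a change of measure and H\"older's inequality. Lemma~\ref{lem-repair} adapts this to laws that may be discrete. Mallein and Mi\l o\'s \cite{MM} use log-concavity to show that a frozen Brownian wall strictly increases the Brownian exponent. Lemma~\ref{lem-strict} is in the same spirit, but it concerns a non-Markov process and every continuous barrier. Its first step is the standard estimate for a shifted symmetric set, as in \cite{KLL}.

Finally, the link between $\sum_p\chi_{-4}(p)e^{-pu}$ and the zeros of $L(s,\chi_{-4})$ goes back to Hardy and Littlewood \cite{HL} and Landau \cite{La}. The arithmetic input to Theorem~\ref{thm-primes} is classical: a Mellin transform, and Cram\'er's mean square estimate \cite{Cr}.

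\subsection{Organization}

In \S\ref{sec-gauss} we prove the Gaussian estimates. In \S\ref{sec-suff} we prove Theorem~\ref{thm-main}(a), first the lower bound and then the upper bound, in a form that also covers the squares. Parts (b) and (c) are proved in \S\ref{sec-nec}. In \S\ref{sec-apps} we deduce Theorems~\ref{thm-sets}, \ref{thm-squares}, and~\ref{thm-primes}.

\section{Estimates for Gaussian coefficients}\label{sec-gauss}

We use the following standard facts. In (G1)--(G4), $Z$ is a continuous centered Gaussian process on a compact set.
\begin{enumerate}
\item[(G1)] (Slepian; see \cite{AT}.) If all covariances of $Z$ are nonnegative, then the intersection of finitely many events $\{Z\ge\psi_j\text{ on }T_j\}$ has probability at least the product of their probabilities.
\item[(G2)] (Royen \cite{Ro}.) The same holds for events $\{|Z|\le\psi_j\text{ on }T_j\}$, with no condition on the covariances.
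\item[(G3)] (Log-concavity and Anderson's inequality; see \cite{Bo}.) For a closed convex set $B$ of functions, $h\mapsto\P(Z+h\in B)$ is log-concave. If $B=-B$, it is largest at $h=0$.
\item[(G4)] (Borell--TIS; see \cite{AT}.) If all variances are at most $\Lambda$, then $\P(\sup Z\ge\E\sup Z+r)\le e^{-r^2/(2\Lambda)}$.
\item[(G5)] (See \cite[\S2.2]{Le}.) Suppose that a probability density on $\R^d$ is $e^{-|z|^2/(2\Lambda)}$ times a log-concave function. Then a $1$-Lipschitz function differs from its median by at least $r$ with probability at most $4e^{-r^2/(4\Lambda)}$.
\end{enumerate}

\subsection{Notation and setup}

The letters $K$ and $\kappa$ denote positive constants that may change from line to line. These and all implied constants may depend on the data and on the level $\ell$ of \S\ref{sec-suff}. They do not depend on the small parameters $\delta,\eps,\tau$ unless this is indicated. The $o(1)$ terms and the meaning of ``large $n$'' may depend on all parameters. We fix an arbitrarily large $A$, and we call a quantity \emph{negligible} if it is $O(n^{-A})$ when all parameters are held fixed. Intervals of indices consist of integers.

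Since $2^{M+2}\le n<2^{M+3}$, we have
\begin{equation}\label{eq-power}
|x|^i\ll e^{-i/2^{m+1}}\quad\text{for }x\in J_m,\text{ provided that }m<M\text{ or }i\le n.
\end{equation}
For a set $D$ of nonnegative integers, put $\nu_m(D):=2^{-m}\sum_{i\in D}e^{-i/2^{m+1}}$. Then
\begin{equation}\label{eq-nu}
\nu_m(D)\le2^{-m}|D|\qquad\text{and}\qquad\nu_m(D)\ll e^{-(\min D)/2^{m+1}}.
\end{equation}
Let $\sigma(L):=\sup_{N\ge L}|S\cap[1,N]|/N$, which tends to $0$ as $L\to\infty$. For $L\le n/2$, each of the sets $S\cap[L,\infty)$ and $n-S_n$ has at most $\sigma(L)N$ elements in $[0,N]$, for every $N$. Partial summation gives
\begin{equation}\label{eq-nuS}
\nu_m(S\cap[L,\infty))\ll\sigma(L)\qquad\text{and}\qquad\nu_m(n-S_n)\ll\sigma(L).
\end{equation}
In particular, $\nu_m(S)\to0$ as $m\to\infty$.

Let $(b_i)_{i\ge0}$ be independent standard normal variables, and set $Z_D(x):=\sum_{i\in D}b_ix^i$. If $D\subset[0,n]$, then $Z_D^*$ has the law of $Z_{n-D}$.

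\begin{lemma}\label{lem-sup}
Let $\mc N\subset\{0,\dots,M\}$, and assume that $D\subset[0,n]$ if $M\in\mc N$. Suppose that $\nu_m(D)\le\nu$ for all $m\in\mc N$.
\begin{enumerate}
\item[(a)] For $m\in\mc N$ we have $\E\|Z_D\|_m^2\ll\nu_m(D)$. The same holds with the $a_i$ in place of the $b_i$.
\item[(b)] For any points $x_m\in J_m$, the covariance matrix of $(2^{-m/2}Z_D(x_m))_{m\in\mc N}$ has operator norm $O(\nu)$.
\item[(c)] For $r\ge K\nu|\mc N|$ we have $\P\big(\sum_{m\in\mc N}\|Z_D\|_m^2\ge r\big)\le e^{-\kappa r/\nu}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $J_m$ is a union of two intervals $J$ of length $\asymp2^{-m}$. On each of them, $\sup_Ju^2\ll2^m\int_Ju^2+2^{-m}\int_J(u')^2$. By \eqref{eq-power}, we have $x^{2i}+2^{-2m}i^2x^{2i-2}\ll e^{-i/2^{m+1}}$ on $J_m$. Taking expectations proves (a).

For $m\le m'$, the $(m,m')$ entry of the matrix in (b) has absolute value at most
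$$2^{-(m+m')/2}\sum_{i\in D}|x_m|^i\ll2^{-(m'-m)/2}\nu.$$
So its absolute row sums are $O(\nu)$, which proves (b).

The square root of the sum in (c) is the supremum of $\sum_my_m2^{-m/2}Z_D(x_m)$ over unit vectors $y$ and points $x_m\in J_m$. Its mean is $O(\sqrt{\nu|\mc N|})$ by (a), and the variances are $O(\nu)$ by (b). Now apply (G4).
\end{proof}

Put
$$G(x):=\sum_{i\ge0}b_ix^i\qquad\text{and}\qquad X(x):=\sqrt{1-x^2}\,G(x).$$
The covariance of $X$ is $\sqrt{(1-x^2)(1-y^2)}/(1-xy)$, so $t\mapsto X(\tanh(t/2))$ has the law of $Y$. We will often use that
\begin{equation}\label{eq-norm}
2^{-1/2}\le2^{m/2}\sqrt{1-x^2}\le2^{1/2}\qquad\text{for }x\in J_m,\ m<M.
\end{equation}
For a parameter $\delta\in(0,1/10)$, define
$$\mc M:=\{m:2\delta M\le m\le(1-3\delta)M\}\qquad\text{and}\qquad I:=\bigcup_{m\in\mc M}J_m.$$
Let $I^+$ and $I^-$ be the positive and negative halves of $I$. In the variable $t$, each is an interval of length $(1-5\delta)\log n+O(1)$, and each half of $J_m$ has bounded length for $m\in\mc M$.

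\subsection{The case of constant barriers}

\begin{lemma}\label{lem-theta}
The function $\theta$ is a continuous, strictly increasing bijection from $\R$ to $(0,\infty)$. For fixed $\ell_+,\ell_-\in\R$,
\begin{equation}\label{eq-twosides}
\P\big(X\ge\ell_+\text{ on }I^+,\ X\ge\ell_-\text{ on }I^-\big)\le n^{-(1-5\delta)(\theta(\ell_+)+\theta(\ell_-))+o(1)}.
\end{equation}
\end{lemma}

\begin{proof}
The spectral density of $Y$ is a multiple of $\operatorname{sech}(\pi\omega)$. It decays exponentially, and it is continuous, finite, and positive at $0$. For such a process, \cite[Theorem~1]{FFM} states that the exponent for staying strictly above any level exists and lies in $(0,\infty)$. By log-concavity this exponent is convex in the level, hence continuous, and so it equals $\theta$. By (G1), we have $\theta(\ell)\le-\log\P(Y\ge\ell\text{ on }[0,1])$, which tends to $0$ as $\ell\to-\infty$. A positive convex function with limit $0$ at $-\infty$ is strictly increasing and unbounded.

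For \eqref{eq-twosides}, note that the series $G_\pm(x):=\sum_j(b_{2j}\pm b_{2j+1})x^{2j}$ are independent. We have
$$G(x)-G_\pm(x)=\frac{x\mp1}{x}\sum_{i\text{ odd}}b_ix^i,$$
and $|x\mp1|\le2^{-2\delta M}$ on $I^\pm$. Fix $\eps>0$. By Lemma~\ref{lem-sup}(c), we have $\sqrt{1-x^2}\,|G-G_\pm|\le\eps$ on $I^\pm$ outside an event of negligible probability. Replace $G$ by $G_\pm$, use independence, and then return to $G$. This bounds the left side of \eqref{eq-twosides} by $\prod_\pm\P(X\ge\ell_\pm-2\eps\text{ on }I^\pm)$ plus a negligible term. Take $A$ large and let $\eps\to0$.
\end{proof}

\subsection{The case of two opposite barriers}

For $\eps\ge0$ and a continuous function $h$ on $I$, set
$$q_\eps(h):=\P(X+h\ge-\eps\text{ on }I).$$
By (G3), we have $q_\eps(h)q_\eps(-h)\le q_\eps(0)^2$. The next lemma gains a factor from every scale on which $h$ is not small. Write $\phi(d):=\min\{d^2,d^6\}$ for $d\ge0$ and $\phi(d):=0$ for $d<0$.

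\begin{lemma}\label{lem-strict}
Let $h_m:=\max_{J_m}|h|$. Then, with absolute constants,
$$q_\eps(h)q_\eps(-h)\ll q_\eps(0)^2\exp\Big(-\kappa\sum_{m\in\mc M}\phi(h_m-\eps)\Big).$$
\end{lemma}

\begin{proof}
Let $m$ run over the even or the odd elements of $\mc M$, whichever carry at least half of the sum. Choose $x_m\in J_m$ and signs $\iota_m$ with $h(x_m)=\iota_mh_m$. The $x_m$ are distinct, so the covariance matrix of $(X(x_m))_m$ is nonsingular. By Lemma~\ref{lem-sup}(b) and \eqref{eq-norm}, its norm is at most an absolute constant $\Lambda$.

\smallskip\noindent\emph{Step 1: symmetrization.}
Let $\widetilde X$ be an independent copy of $X$. The processes $U:=(X+\widetilde X)/2$ and $V:=(X-\widetilde X)/2$ are independent, and
$$q_\eps(h)q_\eps(-h)=\P\big(|V+h|\le U+\eps\text{ on }I\big).$$
Condition on $U$, and put
$$y_m:=\max\{h_m-\eps-U(x_m),0\},\qquad\Phi:=\Big(\sum_my_m^2\Big)^{1/2},\qquad\xi:=-\sum_m\iota_my_mV(x_m).$$
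Then $\xi$ is centered Gaussian with variance at most $\Lambda\Phi^2$, and $\xi\ge\Phi^2$ on the event above. Hence the indicator of that event is at most itself times $e^{(\xi-\Phi^2)/\Lambda}$.

Weighting the law of $V$ by $e^{\xi/\Lambda}$ translates it, and multiplies its total mass by at most $e^{\Phi^2/(2\Lambda)}$. Anderson's inequality therefore gives
$$\P\big(|V+h|\le U+\eps\text{ on }I\mid U\big)\le e^{-\Phi^2/(2\Lambda)}\,\P\big(|V|\le U+\eps\text{ on }I\mid U\big).$$
Let $\mu$ be the law of $(X,\widetilde X)$ conditioned on both being at least $-\eps$ on $I$. Averaging over $U$, we obtain
\begin{equation}\label{eq-step1}
q_\eps(h)q_\eps(-h)\le q_\eps(0)^2\,\E_\mu e^{-\Phi^2/(2\Lambda)}.
\end{equation}

\smallskip\noindent\emph{Step 2: concentration.}
The variable $\Phi$ is a $1$-Lipschitz function of the vector $z:=(X(x_m),\widetilde X(x_m))_m$. The pair $(X,\widetilde X)$ is a linear function of $z$ plus an independent Gaussian process. So by (G3), the probability of the conditioning event given $z$ is log-concave in $z$. The unconditioned density of $z$ is $e^{-|z|^2/(2\Lambda)}$ times a log-concave function, and hence so is its density under $\mu$.

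Let $\Phi_0$ be a median of $\Phi$ under $\mu$. By (G5),
$$\E_\mu\Phi^2\le2\Phi_0^2+O(1)\qquad\text{and}\qquad\E_\mu e^{-\Phi^2/(2\Lambda)}\le e^{-\Phi_0^2/(8\Lambda)}+4e^{-\Phi_0^2/(16\Lambda)}.$$
It follows that
\begin{equation}\label{eq-step2}
\E_\mu e^{-\Phi^2/(2\Lambda)}\ll\exp\big(-\E_\mu\Phi^2/(32\Lambda)\big).
\end{equation}

\smallskip\noindent\emph{Step 3: the conditioned process is often small.}
We claim that for every compact $I'\subset(-1,1)$, every $x'\in(-1,1)$, and every $r>0$,
\begin{equation}\label{eq-onepoint}
\P\big(X(x')\le r\mid X\ge-\eps\text{ on }I'\big)\ge\P(|b_1|\le b_0\le r)\gg\min\{r,1\}^2.
\end{equation}
Since $Y$ is stationary and $I'$ is arbitrary, we may assume that $x'=0$. Write
$$X(x)=\sqrt{1-x^2}\,(b_0+b_1x)+x^2\widehat X(x),$$
where $\widehat X$ has the law of $X$ and is independent of $(b_0,b_1)$. If $|b_1|\le b_0\le r$ and $\widehat X\ge-\eps$ on $I'$, then $X(0)\le r$ and $X\ge-\eps$ on $I'$. This proves \eqref{eq-onepoint}.

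Now suppose that $d:=h_m-\eps>0$. Apply \eqref{eq-onepoint} with $x'=x_m$ and $r=d/2$ to both $X$ and $\widetilde X$, which are independent under $\mu$. We get $\mu(y_m\ge d/2)\gg\min\{d,1\}^4$. Thus $\E_\mu\Phi^2\gg\sum_m\phi(h_m-\eps)$, and the lemma follows from \eqref{eq-step1} and \eqref{eq-step2}.
\end{proof}

\section{Proof of Theorem~\ref{thm-main}(a) --- the case of small energy}\label{sec-suff}

We work with the reversed polynomial
$$g_n(x):=f_n^*(x)=1+C_n(x)+\sum_{i\in F_n}a_ix^i.$$
Note that $f_n>0$ on $\R$ if and only if $g_n$ and $g_n^*$ are both positive on $[-1,1]$. Theorem~\ref{thm-main}(a) is the case $\ell=0$ of the following result.

\begin{proposition}\label{prop-level}
Fix $\ell\in\R$. Let $\Psi(x):=\ell/\sqrt{1-x^2}$ for $0<x\le1-2^{-M}$, and let $\Psi(x):=0$ otherwise. If the data are nice, then $P_n(c)=n^{-9/16-\theta(\ell)+o(1)}$ along any sequence of $n$ on which
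\begin{equation}\label{eq-hyp}
\sum_{m=0}^M\big(\|C_n+\Psi\|_m^2+\|C_n^*\|_m^2\big)=o(\log n).
\end{equation}
\end{proposition}

\subsection{Coupling with Gaussian coefficients}

Since $a_1$ has all moments, the Koml\'os--Major--Tusn\'ady theorem \cite{KMT} couples $n$ independent copies of $a_1$ with independent standard normals so that all corresponding partial sums differ by at most $n^{\delta/4}$, outside an event of negligible probability. As in DPSZ, we apply it separately to the even and the odd indices in $F_n$. The $b_i$ with $i\notin F_n$ are taken independent of everything else.

By partial summation, outside an event of negligible probability, every polynomial $\Delta(x)=\sum_{i\in F_n\cap[r,s]}(a_i-b_i)x^i$ with $0\le r\le s\le n$ satisfies
\begin{equation}\label{eq-kmt}
|\Delta(x)|\le4n^{\delta/4}|x|^r\qquad\text{and}\qquad|\Delta^*(x)|\le4n^{\delta/4}|x|^{n-s}\qquad\text{on }[-1,1].
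\end{equation}

\subsection{Lower bound}

\subsubsection{Consequences of niceness}

\begin{lemma}\label{lem-nice}
\begin{enumerate}
\item[(a)] If $(v_i)$ is strongly positive, then there is $\eta>0$ such that $\sum_{i<L}v_ix^i\ge2\eta\sum_{i<L}|x|^i$ on $[-1,1]$ for all large $L$.
\item[(b)] There is a strongly positive sequence $(v_i')$ with all terms in $\mc V$.
\item[(c)] If $\mc V$ is unbounded above, then the data are nice.
\end{enumerate}
\end{lemma}

\begin{proof}
For some $\eta_0>0$, the partial sums of $(\pm1)^iv_i-\eta_0$ are bounded below. Partial summation gives
\begin{equation}\label{eq-abel}
\sum_{i<L}v_ix^i\ge\eta_0\sum_{i<L}|x|^i-K\qquad\text{on }[-1,1].
\end{equation}
This proves (a) for $|x|\ge r$, where $r<1$ is a suitable constant. On $[-r,r]$, the partial sums converge uniformly to a positive function, which completes the proof of (a).

For (b), choose $\alpha<0<\alpha'$ in $\mc V$ and an odd $k$ with $k\alpha'+\alpha>0$. Repeat the block $(\alpha',\dots,\alpha',\alpha)$ of length $k+1$. The generating function is
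$$\frac{\alpha'(1+x+\dots+x^{k-1})+\alpha x^k}{1-x^{k+1}}.$$
The numerator is positive on $[-1,1]$, and its values at $\pm1$ are $k+1$ times the two means in Definition~\ref{def-nice}.

For (c), start from $(v_i')$, replace $v_0'$ by $1$, and replace $v_i'$ by $c_i$ for $i\in S$. The two means are unchanged, so the generating function is positive near $\pm1$ by \eqref{eq-abel}. It is also positive near $0$. Now replace one term with even index $i\ge2$, $i\notin S$, by a large enough element of $\mc V$.
\end{proof}

\begin{remark}\label{rmk-nice}
Let $S$ be finite. In our notation, the condition of \cite{KS} says that for some even $L$ beyond the fixed positions, the sum of the first $L$ terms of $g_n$ has no zero in $(-1,1)$ with positive probability. Appending $(v_i')$ to such an outcome shows that the data are nice in our sense. The converse follows from Lemma~\ref{lem-nice}(a).
\end{remark}

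\subsubsection{Repairing a polynomial that is almost positive}

Let $p_0:=\P(a_1\le0)>0$, fix $\beta>0$ with $\P(a_1\ge\beta)>0$, and put $\Gamma:=(4/p_0)\max\{32/\beta,200\}$. Fix an integer $m_0$ with $2^{m_0/2}\ge4\Gamma$. For $m_0\le m\le M$, define the pairwise disjoint sets
$$B_m:=\{i\in F_n\text{ even}:2^m\le i<2^{m+1}\},\qquad B_m^*:=\{i\in F_n\text{ even}:2^m\le n-i<2^{m+1}\}.$$
Define the \emph{deficits} $d_m:=\|\min\{g_n,0\}\|_m$ and $d_m^*:=\|\min\{g_n^*,0\}\|_m$. For $\tau\in(0,1/2)$, let $\mathbf B_\tau$ be the event that the following four properties hold:
\begin{itemize}
\item[\textbf{B1}:] $g_n$ and $g_n^*$ are positive on $J_m$ for all $m<m_0$.
\item[\textbf{B2}:] $d_m,d_m^*\le2^{m/2}/(2\Gamma)$ for $m_0\le m\le M$.
\item[\textbf{B3}:] $\sum_{m=m_0}^M\big(d_m^2+(d_m^*)^2\big)\le\tau^4M$.
\item[\textbf{B4}:] For $m_0\le m\le M$, each of $B_m$ and $B_m^*$ contains at least $p_02^m/4$ indices $i$ with $a_i\le0$.
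\end{itemize}

\begin{lemma}\label{lem-repair}
We have $P_n(c)^{1-\tau}\gg_\tau n^{-O(\tau)}\,\P(\mathbf B_\tau)$.
\end{lemma}

\begin{proof}
Assume that $\P(\mathbf B_\tau)>0$. Put $k_m:=\lfloor d_m/\tau\rfloor$ and $k_m^*:=\lfloor d_m^*/\tau\rfloor$. By \textbf{B3}, the squares of these nonnegative integers have sum at most $\tau^2M$, and hence so do the integers themselves. The number of possible vectors $(k_m,k_m^*)_m$ is therefore at most $\tau^{-\tau^2M}(1-\tau)^{-2M}=n^{O(\tau)}$. Fix the most likely vector, and let $\mathbf B'\subset\mathbf B_\tau$ be the event on which it occurs.

Define the deterministic numbers $w_m:=\tau(k_m+1)+2^{-m/4}$, and define $w_m^*$ likewise. On $\mathbf B'$ we have $d_m<w_m\le d_m+2$ and $d_m^*<w_m^*\le d_m^*+2$. Set
$$\pi_i:=\Gamma w_m2^{-m/2}\quad(i\in B_m),\qquad\pi_i:=\Gamma w_m^*2^{-m/2}\quad(i\in B_m^*),$$
and set $\pi_i:=0$ otherwise. By \textbf{B2} and the choice of $m_0$, we have $\pi_i\le1$. By \textbf{B3}, we have $\sum_i\pi_i^2\ll\tau^2M+1$.

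Now modify the coefficients independently as follows. If $a_i\le0$, then with probability $\pi_i$ replace $a_i$ by a fresh sample from the law of $a_1$ conditioned on $a_1\ge\beta$. Each replacement raises a coefficient by at least $\beta$. Since $i$ and $n-i$ are even, neither $g_n$ nor $g_n^*$ decreases anywhere.

Condition on original coefficients lying in $\mathbf B'$. By \textbf{B4}, the number of replacements in $B_m$ is binomial with mean at least
$$\max\{32/\beta,200\}\,w_m2^{m/2}\ge200\cdot2^{m/4}.$$
By Chebyshev's inequality, it falls below half its mean with probability at most $2^{-m/4}/50$. The same holds for $B_m^*$. So with probability at least $1/2$, no block falls short.

In that case the new polynomial is positive. Indeed, for $i\in B_m$ and $x\in J_m$ we have $x^i\ge(1-2^{-m})^{2^{m+1}}\ge1/16$. Thus $g_n$ rises on $J_m$ by at least $w_m2^{m/2}>d_m2^{m/2}$. The blocks $B_m^*$ do the same for $g_n^*$, and \textbf{B1} covers $m<m_0$. If $\widetilde\P$ denotes the law of the modified coefficients, we have shown that
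\begin{equation}\label{eq-tilt}
\widetilde\P(f_n>0\text{ on }\R)\ge\tfrac12\P(\mathbf B')\ge\tfrac12n^{-O(\tau)}\P(\mathbf B_\tau).
\end{equation}

The density of $\widetilde\P$ with respect to $\P$ is $\prod_i(1+\pi_i\psi(a_i))$, where
$$\psi(a):=\frac{p_0}{\P(a_1\ge\beta)}\mathbf 1_{a\ge\beta}-\mathbf 1_{a\le0}.$$
The variable $\psi(a_i)$ is bounded and has mean zero, so $\E(1+\pi_i\psi(a_i))^{1/\tau}\le\E e^{\pi_i\psi(a_i)/\tau}\le e^{O(\pi_i^2/\tau^2)}$. By H\"older's inequality, the left side of \eqref{eq-tilt} is at most $P_n(c)^{1-\tau}e^{O(\tau M+1/\tau)}$.
\end{proof}

\subsubsection{The probability of being almost positive}

Assume that the data are nice, as witnessed by $(v_i)$, and that \eqref{eq-hyp} holds. Take $A>\theta(\ell)+2$. Let $\eta$ be as in Lemma~\ref{lem-nice}(a) for both $(v_i)$ and $(v_i')$, and put $\eps_0:=\min\{\eta,1/\Gamma\}/10$. Call a polynomial $u$ \emph{small} if $|u|,|u^*|\le\eps_02^m$ on $J_m$ for every $m\le M$.

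Let $L_0:=2^{m_0}$, where $m_0$ is large but independent of $\delta$, and let $L:=2^{\lfloor\delta M\rfloor}$. Split
$$g_n=g^{\rm low}+g^{\rm high}+g^{\rm fix}+g^{\rm edge}+g^{\rm mid}$$
as follows. The terms of degree less than $L_0$ form $g^{\rm low}$, and those of degree greater than $n-L_0$ form $g^{\rm high}$. The other fixed terms form $g^{\rm fix}$. The random terms with degree in $[L,n-L]$ form $g^{\rm mid}$, and the remaining random terms form $g^{\rm edge}$.

By \eqref{eq-power} and \eqref{eq-nuS}, the polynomial $g^{\rm fix}$ is small once $m_0$ is large. For large $m_0$ we also have $|B_m|,|B_m^*|\ge2^m/3$. By Hoeffding's inequality, \textbf{B4} then fails at a given $m$ with probability at most $2e^{-\kappa2^m}$. We now define three events that depend on disjoint sets of the $a_i$.

\smallskip\noindent\emph{The ends.}
Let $\mathbf E_1$ be the event that $|a_i-v_i|<\eta$ for all $i\in F_n$ with $i<L_0$, and that $|a_{n-i}-v_i'|<\eta$ for all $0\le i<L_0$. For large $n$, its probability is a positive constant. On $\mathbf E_1$, both $g^{\rm low}$ and $(g^{\rm high})^*$ are at least $\eta\sum_{i<L_0}|x|^i$ on $[-1,1]$. Moreover, $g^{\rm high}$ and $(g^{\rm low})^*$ are $O(e^{-n/2^{m+2}})=O(2^m/n)$ on $J_m$.

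\smallskip\noindent\emph{The edges.}
Let $\mathbf E_2$ be the event that $g^{\rm edge}$ is small, that $\mc E(g^{\rm edge})\le K\delta M$, and that \textbf{B4} holds whenever $2^m<L$. Let $D$ be the index set of $g^{\rm edge}$. By \eqref{eq-nu},
$$\nu_m(D),\ \nu_m(n-D)\ll\min\{e^{-L_0/2^{m+1}},L2^{-m}\}.$$
Lemma~\ref{lem-sup}(a) gives $\E\,\mc E(g^{\rm edge})\ll\delta M$. Together with Markov's inequality, it also shows that $g^{\rm edge}$ fails to be small with probability
$$\ll\eps_0^{-2}\sum_m2^{-m}e^{-L_0/2^{m+1}}\ll\eps_0^{-2}/L_0.$$
Hence $\P(\mathbf E_2)\ge1/2$ if $m_0$ and $K$ are large.

\smallskip\noindent\emph{The middle.}
Let $\mathbf E_3$ be the event that $g^{\rm mid}$ is small, that \textbf{B4} holds whenever $2^m\ge L$, and that
\begin{equation}\label{eq-mid}
\sum_{m=0}^M\Big(\|\min\{g^{\rm mid}-\Psi,0\}\|_m^2+\|\min\{(g^{\rm mid})^*,0\}\|_m^2\Big)\le K\delta M.
\end{equation}
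We claim that
\begin{equation}\label{eq-E3}
\P(\mathbf E_3)\ge n^{-9/16-\theta(\ell)-10\delta-o(1)}.
\end{equation}
Write $g^{\rm mid}=R-W+\Delta$, where $R:=Z_{[L,n-L]}$, $W:=Z_{S_n\cap[L,n]}$, and $\Delta$ is as in \eqref{eq-kmt} with $[r,s]=[L,n-L]$. Each of the following holds outside an event of negligible probability.
\begin{itemize}
\item We have $\mc E(\Delta)\ll n^{\delta/2}/L=o(1)$, and $|\Delta|,|\Delta^*|\ll n^{\delta/4}2^m/L=o(2^m)$ on $J_m$. This follows from \eqref{eq-kmt} and \eqref{eq-power}.
\item We have $\mc E(W)\le\delta M$. This follows from \eqref{eq-nuS} and Lemma~\ref{lem-sup}(c), because $\sigma(L)\to0$.
\item The polynomial $2(R-W)$ is small. Indeed, its index set $D$ satisfies $\nu_m(D),\nu_m(n-D)\ll e^{-L/2^{m+1}}\ll2^m/L$, and we apply Lemma~\ref{lem-sup}(c) to each $m$ separately.
\item Property \textbf{B4} holds whenever $2^m\ge L$.
\end{itemize}
There are $5\delta M+O(1)$ values $m\notin\mc M$, and $\|\Psi\|_m\ll1$ for all $m$. So, given these four properties, $\mathbf E_3$ follows from the conditions
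\begin{align}
R&\ge\Psi-\sqrt\delta\,2^{m/2},&R^*&\ge-\sqrt\delta\,2^{m/2}&&\text{on }J_m\text{ for all }m\in\mc M,\label{eq-R1}\\
R&\ge-K2^{m/2},&R^*&\ge-K2^{m/2}&&\text{on }J_m\text{ for all }m\notin\mc M.\label{eq-R2}
\end{align}
Since $L$ and $n$ are even, the sums $\sum_{i=L}^{n-L}(xy)^i$ and $\sum_{i=L}^{n-L}x^iy^{n-i}$ are nonnegative for all real $x,y$. Thus (G1) applies to $R$ and $R^*$ jointly.

By Lemma~\ref{lem-sup}(a), each of the $10\delta M+O(1)$ conditions in \eqref{eq-R2} has probability at least $1/2$. Split \eqref{eq-R1} into four events, one for each of $R,R^*$ on each of $I^+,I^-$. For $m\in\mc M$, the index set of $G-R$ has $\nu_m\ll2^{-\delta M}$ by \eqref{eq-nu}. So $\|G-R\|_m\le\sqrt\delta$ for all such $m$, outside an event of negligible probability. Up to a negligible error, the event for $R$ on $I^+$ therefore has probability at least $\P(X\ge\ell\text{ on }I^+)\ge n^{-\theta(\ell)-o(1)}$. As $R^*$ has the law of $R$, each of the other three has probability at least $n^{-3/16-o(1)}$. Multiplying these bounds proves \eqref{eq-E3}.

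\smallskip\noindent\emph{Conclusion.}
Suppose that $\mathbf E_1,\mathbf E_2,\mathbf E_3$ all occur and that $n$ is large. Then \textbf{B4} holds, and
$$g_n,\ g_n^*\ge\eta\sum_{i<L_0}|x|^i-4\eps_02^m\qquad\text{on }J_m.$$
This gives \textbf{B2}. It also gives \textbf{B1}, since for $m<m_0$ the sum is at least $\sum_{i<2^m}(1-2^{-m})^i\ge2^{m-1}$.

Finally, $g_n$ differs from $(g^{\rm mid}-\Psi)+(C_n+\Psi)+g^{\rm edge}$ by $O(1)$ monomials with bounded coefficients, whose energy is $O(1)$. By \eqref{eq-mid}, \eqref{eq-hyp}, and the definition of $\mathbf E_2$, the sum in \textbf{B3} is at most $K\delta M$. So $\mathbf B_\tau$ occurs with $\tau=(K\delta)^{1/4}$, which is less than $1/2$ for small $\delta$. The three events are independent, and Lemma~\ref{lem-repair} yields
$$P_n(c)\ge n^{-9/16-\theta(\ell)-O(\delta^{1/4})-o(1)}.$$
Letting $\delta\to0$ proves the lower bound in Proposition~\ref{prop-level}.

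\subsection{Upper bound}

We first prove a bound that requires neither niceness nor \eqref{eq-hyp}; it is used again in \S\ref{sec-energy}. Fix $\eps>0$, put $N_1:=\lfloor2^{(1-2\delta)M}\rfloor$, and partition $F_n$ into
$$D_1:=F_n\cap[1,N_1],\qquad D_3:=[n-N_1,n],\qquad D_2:=F_n\smallsetminus(D_1\cup D_3).$$
Let $\mc T:=\{m:(1-\delta)M\le m\le M\}$ and $h(x):=\sqrt{1-x^2}\,C_n(x)$, and define
$$Q(c):=\P\big(Z_{D_2}+C_n\ge-\eps2^{m/2}\text{ and }Z_{D_2}^*+C_n^*\ge-\eps2^{m/2}\text{ on }J_m,\ \forall m\in\mc T\big).$$

\begin{lemma}\label{lem-upper}
Up to a negligible additive error, $P_n(c)\le n^{o(1)}\,q_{3\eps}(h)\,q_{3\eps}(0)\,Q(c)$.
\end{lemma}

\begin{proof}
By \eqref{eq-nu}, the following quantities are $O(2^{-\delta M})$:
$$\nu_m(D_2\cup D_3),\ \nu_m(n-(D_1\cup D_2))\quad(m\in\mc M);\qquad\nu_m(D_1\cup D_3),\ \nu_m(n-(D_1\cup D_3))\quad(m\in\mc T).$$
Also $\|C_n^*\|_m=o(1)$ uniformly for $m\in\mc M$. The monomials $1$ and $x^n$, and the errors in \eqref{eq-kmt}, have norm $o(1)$ uniformly for $m\ge2\delta M$. So by Lemma~\ref{lem-sup}(c), outside an event of negligible probability,
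\begin{align*}
\|g_n-C_n-Z_{D_1}\|_m&\le\eps,&\|g_n^*-Z_{D_3}^*\|_m&\le\eps&&(m\in\mc M),\\
\|g_n-C_n-Z_{D_2}\|_m&\le\eps,&\|g_n^*-C_n^*-Z_{D_2}^*\|_m&\le\eps&&(m\in\mc T).
\end{align*}
By independence, $P_n(c)\le Q_1Q(c)Q_3$ up to a negligible error, where
\begin{align*}
Q_1&:=\P\big(Z_{D_1}+C_n\ge-\eps2^{m/2}\text{ on }J_m,\ \forall m\in\mc M\big),\\
Q_3&:=\P\big(Z_{[0,N_1]}\ge-\eps2^{m/2}\text{ on }J_m,\ \forall m\in\mc M\big).
\end{align*}
The series $G-Z_{D_1}$ is independent of $Z_{D_1}$. Its index set lies in $\{0\}\cup S\cup(N_1,\infty)$, and so has $\nu_m=o(1)$ uniformly for $m\in\mc M$. By Lemma~\ref{lem-sup}(a) and (G2),
$$\P\big(\|G-Z_{D_1}\|_m\le\eps,\ \forall m\in\mc M\big)\ge(1-o(1))^M=n^{-o(1)}.$$
If this event and the one defining $Q_1$ both occur, then $X+h\ge-3\eps$ on $I$ by \eqref{eq-norm}. Hence $Q_1\le n^{o(1)}q_{3\eps}(h)$. In the same way, $Q_3\le n^{o(1)}q_{3\eps}(0)$.
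\end{proof}

Now assume \eqref{eq-hyp}. Then $\|C_n+\Psi\|_m\le\eps$ for all but $o(M)$ values $m\in\mc M$. On each nonexceptional $J_m$, the inequality $X+h\ge-3\eps$ implies that $X\ge\ell\,\mathbf 1_{x>0}-5\eps$. The exceptional $J_m$ make up $o(M)$ intervals of bounded length in the variable $t$. By (G1), imposing the latter inequality on them too costs a factor of at most $n^{o(1)}$. So \eqref{eq-twosides} gives
$$q_{3\eps}(h)\le n^{-(1-5\delta)(\theta(\ell-5\eps)+\theta(-5\eps))+o(1)}.$$
Without any hypothesis, \eqref{eq-twosides} also gives
\begin{equation}\label{eq-q0}
q_{3\eps}(0)\le n^{-2(1-5\delta)\theta(-3\eps)+o(1)}.
\end{equation}
Insert these bounds and $Q(c)\le1$ into Lemma~\ref{lem-upper}, and let $\delta,\eps\to0$. This completes the proof of Proposition~\ref{prop-level}, and hence of Theorem~\ref{thm-main}(a).

\section{Proof of Theorem~\ref{thm-main}(b) and (c) --- both conditions are needed}\label{sec-nec}

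\subsection{The case where the data are not nice}

Suppose that the data are not nice. By Lemma~\ref{lem-nice}(c), the number $\zeta:=\max\mc V>0$ is finite. By Hoeffding's inequality, with probability at least $1-e^{-\kappa n}$, the set $\{i\in F_n:i\le n/4,\ a_i\le0\}$ contains at least $p_0n/10$ even and $p_0n/10$ odd indices. It suffices to show that, for large $n$, no such outcome with all $a_i\in\mc V$ has $f_n>0$ on $\R$.

Suppose that one does. We construct a sequence as in Definition~\ref{def-nice}; all estimates below are uniform in the outcome. Put $v_0:=1$ and $v_i:=c_i$ for $i\in S$. For the other indices, put
$$v_i:=\begin{cases}\zeta,&\text{if $i\le n$ is even, or if $i=n+1$},\\ a_i,&\text{if $i<n$ is odd},\\ v'_{i-n-2},&\text{if $i\ge n+2$}.\end{cases}$$
This sequence is bounded and has the same two means as $(v_i')$. It remains to show that its generating function is positive. Write $y:=|x|$ and $\gamma:=\zeta p_0/10$. We claim that
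\begin{equation}\label{eq-head}
u(x):=\sum_{i\le n}v_ix^i>\tfrac12\gamma ny^{n/4}\qquad\text{on }[-1,1].
\end{equation}
Raising the even coefficients to $\zeta$ adds at least $\gamma ny^{n/4}$ to $g_n$, and $g_n>0$. Hence
$$u(x)>\gamma ny^{n/4}+\sum_{i\in S\cap(n/2,n]}(c_i-a_i)x^i.$$
If $x\ge0$, then the last sum is at least $-o(n)y^{n/2}$, because $a_i\le\zeta$. This gives \eqref{eq-head} for $x\ge0$.

Now let $x<0$. The inequalities $g_n(1)>0$ and $a_i\le\zeta$ imply that $\sum_{i\in F_n}|a_i|\ll n$. So the last sum is at least $-Kny^{n/2}$, which gives \eqref{eq-head} when $y^{n/4}\le\gamma/(2K)$. When $y^{n/4}>\gamma/(2K)$, we instead write
$$u(x)=\zeta\sum_{i=0}^nx^i+\sum_{i<n\text{ odd},\ i\notin S}(\zeta-a_i)y^i+o(n)\ge\gamma ny^{n/4}-o(n),$$
and \eqref{eq-head} follows again.

For the remaining terms, Lemma~\ref{lem-nice}(a) applied to $(v_i')$ gives, for $y<1$,
$$\sum_{i>n}v_ix^i\ge\frac{2\eta y^{n+2}}{1-y}-O\Big(y^{n+1}+\sum_{i\in S,\ i>n}y^i\Big).$$
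By partial summation,
$$\sum_{i\in S,\ i>n}y^i\le\sigma(n)\Big((n+1)y^{n+1}+\frac{y^{n+2}}{1-y}\Big).$$
Thus $\sum_{i>n}v_ix^i\ge-o(n)y^{n+1}$. Together with \eqref{eq-head}, this shows that $(v_i)$ is strongly positive. So the data are nice, a contradiction. This proves Theorem~\ref{thm-main}(b).

\subsection{The case where the energy is large}\label{sec-energy}

Let $\mc E_n':=\sum_{m\in\mc T}(\|C_n\|_m^2+\|C_n^*\|_m^2)$.

\begin{lemma}\label{lem-product}
There are an absolute constant $\kappa>0$ and a function $\omega(\delta,\eps)$, tending to $0$ as $\delta,\eps\to0$, such that
$$P_n(c)P_n(-c)\le n^{-3/2+\omega(\delta,\eps)+o(1)}\exp\Big(-\kappa\sum_{m\in\mc M}\phi\big(\tfrac12\|C_n\|_m-3\eps\big)-\kappa\,\mc E_n'\Big)$$
up to a negligible additive error. If $S$ consists of odd numbers, then $P_n(c)^2$ obeys the same bound.
\end{lemma}

\begin{proof}
For each $m\in\mc T$, choose points of $J_m$ at which $|C_n|$ and $|C_n^*|$ are largest. Let $z$ list the values of $2^{-m/2}C_n$ and $2^{-m/2}C_n^*$ at these points, so that $|z|^2=\mc E_n'$. Let $\xi$ list the corresponding values of $2^{-m/2}Z_{D_2}$ and $2^{-m/2}Z_{D_2}^*$. By Lemma~\ref{lem-sup}(b), applied to each half of $\xi$, its covariance matrix has norm at most an absolute constant $\Lambda$.

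Put $y_j:=\max\{-z_j-\eps,0\}$. The event defining $Q(c)$ implies that $\langle y,\xi\rangle\ge|y|^2$, so $Q(c)\le e^{-|y|^2/(2\Lambda)}$. Multiply this by the corresponding bound for $-c$, and use the inequality $\max\{|z_j|-\eps,0\}^2\ge z_j^2/2-\eps^2$. We obtain
$$Q(c)Q(-c)\le\exp\big(-\mc E_n'/(4\Lambda)+O(\eps^2\log n)\big).$$
Now apply Lemma~\ref{lem-upper} to $c$ and to $-c$. Bound $q_{3\eps}(h)q_{3\eps}(-h)$ by Lemma~\ref{lem-strict}, noting that $h_m\ge\frac12\|C_n\|_m$ by \eqref{eq-norm}. Bound the resulting factor $q_{3\eps}(0)^4$ by \eqref{eq-q0}. Since $8\theta(0)=3/2$, the first assertion follows.

If $S$ consists of odd numbers, then $C_n$ and $C_n^*$ are odd functions. The symmetry $b_i\mapsto(-1)^ib_i$ then gives $q_{3\eps}(h)=q_{3\eps}(-h)$ and $Q(c)=Q(-c)$. So squaring the bound of Lemma~\ref{lem-upper} yields the same estimate.
\end{proof}

Let $C(x):=\sum_{i\in S}c_ix^i$, and define the numbers
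$$e_m:=2^{-m/2}\max\big\{|C(x)|:1-2^{-m}\le|x|\le1-2^{-m-1}\big\},$$
which do not depend on $n$. By \eqref{eq-power}, for large $n$,
\begin{equation}\label{eq-trunc}
\|C_n\|_m=e_m+O(1/n)\quad\text{and}\quad\|C_n^*\|_m=O(1/n)\qquad\text{for }m\le(1-\delta)M.
\end{equation}
Suppose that $\mc E_n\ne o(\log n)$. We distinguish two cases.

\smallskip\noindent\emph{Case 1}: $\sum_{m\le N}e_m^2=o(N)$. By \eqref{eq-trunc}, we have $\mc E_n'=\mc E_n-o(\log n)$ for each fixed $\delta$. So $\limsup\mc E_n'/\log n$ is positive and does not depend on $\delta$. Apply Lemma~\ref{lem-product} with $\delta$ and $\eps$ small enough.

\smallskip\noindent\emph{Case 2}: $\sum_{m\le N}e_m^2\ne o(N)$. By dyadic summation, there is $\gamma>0$ such that $\sum_{N<m\le2N}e_m^2\ge3\gamma^2N$ for infinitely many $N$. For a large such $N$, take any $n$ with $M=4N$. Then $(N,2N]\subset\mc M$ for every $\delta<1/10$. By \eqref{eq-trunc}, the $m\in(N,2N]$ with $\|C_n\|_m\ge\gamma$ satisfy $\sum\|C_n\|_m^2\ge\gamma^2N$. If $\eps\le\gamma/12$, then for each such $m$,
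$$\phi\big(\tfrac12\|C_n\|_m-3\eps\big)\ge\phi\big(\tfrac14\|C_n\|_m\big)\gg_\gamma\|C_n\|_m^2.$$
So the exponential factor in Lemma~\ref{lem-product} is at most $n^{-\kappa'}$, where $\kappa'>0$ depends only on $\gamma$. Again take $\delta$ and $\eps$ small enough.

\smallskip
This completes the proof of Theorem~\ref{thm-main}.

\section{Proofs of Theorems~\ref{thm-sets}, \ref{thm-squares}, and~\ref{thm-primes}}\label{sec-apps}

We begin by bounding the energy in terms of the partial sums
$$T(N):=\max_\pm\Big|\sum_{i\in S\cap[1,N]}(\pm1)^ic_i\Big|.$$

\begin{lemma}\label{lem-partial}
With $k:=n/2$, we have $\displaystyle\mc E_n\ll\sum_{N\le k}\frac{T(N)^2}{N^2}+\frac{T(k)^2}{k}$.
\end{lemma}

\begin{proof}
Let $0\le y\le1$. Partial summation gives
$$|C_n(\pm y)|\le T(k)y^k+(1-y)\sum_{N<k}T(N)y^N,\qquad|C_n^*(\pm y)|\le T(k)y^k+(1-y)\sum_{N<k}T(N)y^{n-N-1}.$$
Here $y^{n-N-1}\le y^N$, and $1-y\le2^{-m}$ on $J_m$. By \eqref{eq-power} and the Cauchy--Schwarz inequality,
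$$\|C_n\|_m^2+\|C_n^*\|_m^2\ll2^{-m}e^{-k/2^m}T(k)^2+\sum_{N<k}2^{-2m}e^{-N/2^{m+1}}T(N)^2.$$
Now sum over $m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-sets}}

For $i,j\le k$ we have $1/(i+j)\asymp1/k+\sum_{N=\max\{i,j\}}^kN^{-2}$. Therefore
$$\sum_{i,j\in S\cap[1,k]}\frac1{i+j}\asymp\sum_{N\le k}\frac{|S\cap[1,N]|^2}{N^2}+\frac{|S\cap[1,k]|^2}{k}.$$
This justifies the two remarks on \eqref{eq-test} made in the introduction. Since $T(N)\ll|S\cap[1,N]|$, it also shows by Lemma~\ref{lem-partial} that \eqref{eq-test} implies $\mc E_n=o(\log n)$. Theorem~\ref{thm-main}(a) then gives the first assertion.

Conversely, if $c\equiv\lambda$, then
$$\mc E_n\ge\int_0^1C_n(x)^2\,dx=\lambda^2\sum_{i,j\in S_n}\frac1{i+j+1}.$$
If \eqref{eq-test} fails and $\lambda\ne0$, this is not $o(\log n)$, and Theorem~\ref{thm-main}(c) applies.

\subsection{Proof of Theorem~\ref{thm-squares}}

Here $C(x)=\lambda\sum_{j\ge1}x^{j^2}$. For $-1<x\le0$ the series alternates, so $|C(x)|\le|\lambda|$. For $0<x<1$, comparison with an integral gives
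$$\sum_{j\ge1}x^{j^2}=\frac12\sqrt{\frac\pi{\log(1/x)}}+O(1)=\frac{\sqrt{\pi/2}}{\sqrt{1-x^2}}+O(1).$$
With $\ell:=-\lambda\sqrt{\pi/2}$, we thus have $\|C+\Psi\|_m\ll2^{-m/2}$ for $m<M$.

Next, $|C-C_n|\le|\lambda||x|^{n/4}\sum_{j\ge1}|x|^{j^2/2}$, so $\|C-C_n\|_m\ll e^{-n/2^{m+3}}$ for $m<M$. Finally, $|S_n|\le\sqrt n$ gives $\|C_n+\Psi\|_M\ll1$, and it gives $\|C_n^*\|_m\ll\sqrt{n/2^m}\,e^{-n/2^{m+2}}$ for all $m\le M$. Hence the sum in \eqref{eq-hyp} is $O(1)$. The formula for $P_n(c)$ follows from Proposition~\ref{prop-level}, and the properties of $b(\lambda)$ follow from Lemma~\ref{lem-theta}.

Niceness for $\mc V$ unbounded above is Lemma~\ref{lem-nice}(c). Now let $\mc V=\{\pm1\}$ and $\lambda=\pm1$. Put $v_i:=\lambda$ for $i\equiv1\pmod4$, a class that contains all odd squares, and put $v_i:=-\lambda$ for $i\equiv3\pmod4$. Put $v_i:=\lambda$ at the positive even squares and $v_i:=1$ at all other even $i\ge0$.

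The partial sums of the odd-indexed terms lie in $\{0,\lambda\}$, and those of the even-indexed terms are at least $1$. So all partial sums of $(\pm1)^iv_i$ are nonnegative, and the first is $1$. By partial summation, $\sum_iv_ix^i>0$ on $(-1,1)$. Both means equal $1/2$, so the data are nice.

\subsection{Proof of Theorem~\ref{thm-primes}}

We first check niceness. Choose $\zeta\in\mc V$ with $\zeta\ge1$, and put $v_i:=\zeta$ for even $i\ge2$. If $\mc V$ contains some $\alpha$ with $|\alpha|<1$, put $v_i:=\alpha$ for odd $i\notin S$. Otherwise $\mc V=\{\pm1\}$, and we put $v_i:=(-1)^{(i-1)/2}$ for these $i$. In both cases $v_{2j}\ge1\ge|v_{2j+1}|$ for all $j$, so $\sum_iv_ix^i>0$ on $(-1,1)$. The two means are $(\zeta\pm\alpha)/2$ in the first case and $1/2$ in the second. So the data are nice.

\subsubsection{The case where the Riemann hypothesis holds}

We recall Cram\'er's argument. Let $\vartheta(t):=\sum_{2<p\le t}\chi(p)\log p$, let $H\ge2$ be an integer, and let $\rho$ run over the nontrivial zeros of $L(s,\chi)$. The truncated explicit formula \cite[Chapter~19]{Da}, with prime powers absorbed into the error term, gives
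$$\vartheta(t)=-\sum_{|\operatorname{Im}\rho|\le H}\frac{t^\rho}\rho+O(\sqrt H)\qquad\text{for }H\le t\le2H.$$
Since $\operatorname{Re}\rho=1/2$, integrating term by term yields
$$\int_H^{2H}\vartheta(t)^2\,dt\ll H^2+H^2\sum_{\rho,\rho'}\frac1{|\rho\rho'|(1+|\rho-\rho'|)}\ll H^2.$$
The double sum converges because there are $O(\log(|j|+2))$ zeros with $\operatorname{Im}\rho\in[j,j+1]$.

As $S$ consists of odd numbers, partial summation gives
$$T(N)=\Big|\frac{\vartheta(N)}{\log N}+\int_2^N\frac{\vartheta(t)\,dt}{t\log^2t}\Big|\qquad(N\ge2).$$
The integral is $O(\sqrt N/\log^2N)$, by the Cauchy--Schwarz inequality on dyadic intervals. Hence
$$\sum_{H\le N<2H}T(N)^2\ll H^2/\log^2H.$$
It follows that $\sum_NT(N)^2/N^2<\infty$, and that $T(k)^2\le k$ for all but $O(H/\log^2H)$ integers $k\in[H,2H)$. By Lemma~\ref{lem-partial}, we have $\mc E_n=O(1)$ outside a set of $n$ of density zero. Part (a) now follows from Theorem~\ref{thm-main}(a).

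\subsubsection{The case where the Riemann hypothesis fails}

For $\operatorname{Re}s>1$ we have
$$\sum_{p>2}\frac{\chi(p)}{p^s}=\frac1{\Gamma(s)}\int_0^\infty C(e^{-t})\,t^{s-1}\,dt,$$
where $\Gamma(s)$ is the gamma function. Suppose that $e_m\ll_\gamma2^{\gamma m}$ for every $\gamma>0$. Then $C(e^{-t})\ll_\gamma t^{-1/2-\gamma}$ for $t\le1$, so the right side is holomorphic for $\operatorname{Re}s>1/2$. The left side differs from $\log L(s,\chi)$ by a function holomorphic in that half-plane. Thus $L(s,\chi)$ has no zeros there, and the Riemann hypothesis holds by the functional equation.

So if the Riemann hypothesis fails, there is $\gamma>0$ such that $e_m\ge2^{\gamma m}$ for infinitely many $m$. For each such $m$, consider all even $n\in[2^{2m+2},2^{2m+3})$. These $n$ form a set of positive upper density. They have $M=2m$, so $m\in\mc M$, and \eqref{eq-trunc} gives $\|C_n\|_m^2\gg n^\gamma$. Since $S$ consists of odd numbers, Lemma~\ref{lem-product} with $\delta=\eps=1/20$ shows that $P_n(c)^2$ is negligible on this set. As $A$ was arbitrary, part (b) follows.

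\end{document}
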